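# Euclidean hub-and-spoke networks at critical vehicle capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the placement of hubs in a convex planar region of area $A$ when the hubs are supplied from a fixed interior depot by vehicles that make at most $\kappa$ stops. The objective is $\phi$ times the length of the routes plus $\psi$ times the Fermat-Weber cost of uniform demand, with no fixed costs. Carlsson and Jia studied this problem as $\phi/\psi\to0$ with $\kappa$ much smaller or much larger than $\sqrt{A\psi/\phi}$. We study the critical regime $\kappa\sqrt{\phi/\psi}\to K$. For $K\ge\sqrt{3A}$ we determine the exact asymptotic cost of a disk with a central depot, and we show that no convex region of the same area is cheaper. Our main finding is that every convex region, with any interior depot, attains exactly this value once $K$ exceeds a finite threshold that depends on the region and the depot. Beyond the threshold capacity still raises the leading-order cost, but the shape of the region and the position of the depot have no effect on it. For large $K$ the increase has order $\sqrt{\log K}/K$, whereas the usual "line-haul plus local tour" estimate gives an increase of order at least $K^{-2/3}$.

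## 1 Introduction

A standard rule in distribution planning is that a depot belongs near the middle of the region that it supplies, since every load must be carried out from it. The rule is less obvious when the planner also chooses the delivery points. Hubs can then be placed along the roads that the vehicles must travel anyway, so that the journey out from the depot is no longer wasted. In this paper we ask whether the position of the depot, and the shape of the region, still matter in that case.

We use the model of Carlsson and Jia [1, Section 2.4]. Let $R$ be a compact convex region of area $A$, with a depot fixed at an interior point that we take as the origin. The problem is

$$\underset{X}{\text{minimize}}\ \ \phi\,\mathrm{VRP}(X)+\psi\,\mathrm{FW}(X,R) \tag{1}$$

over finite sets $X\subset\mathbb R^2$. Here $\mathrm{FW}(X,R)=\iint_R d(x,X)\,dA$, and $\mathrm{VRP}(X)$ is the least total length of closed tours from the depot that serve $X$, each tour serving at most $\kappa$ hubs. We write OPT for the optimal value.

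As $\phi/\psi\to0$, the paper [1] finds a "contracted honeycomb" for $\kappa\ll\sqrt{A\psi/\phi}$, with a cost that depends on the shape of $R$ and on the depot. For $\kappa\gg\sqrt{A\psi/\phi}$ it finds an Archimedean spiral of cost $A\sqrt{\phi\psi}$, in which capacity plays no role. We consider the regime in between:

$$\varepsilon:=\sqrt{\phi/\psi}\to0,\qquad \kappa\varepsilon\to K\in(0,\infty). \tag{2}$$

One might expect the influence of the geometry to fade gradually as $K\to\infty$. In fact it vanishes at a finite value of $K$. In Section 3 we construct a value $\Lambda(A,K)>A$ and a radius $r_0=r_0(A,K)$ for which the following holds.

**Theorem 1.** *Assume (2) with $K\ge\sqrt{3A}$, and let $\rho$ and $D$ be the least and greatest distances from the depot to $\partial R$.*

1. *We have $\liminf \mathrm{OPT}/\sqrt{\phi\psi}\ge\Lambda(A,K)$, with strict inequality if $r_0>\rho$.*
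2. *We have $\mathrm{OPT}\sim\Lambda(A,K)\sqrt{\phi\psi}$ in each of the following cases:*
   - *$R$ is a disk centered at the depot;*
   - *$R$ is a square centered at the depot and $K\ge3\sqrt A$;*
   - *$r_0\le\rho A/(50D^2)$.*
3. *As $\xi:=K/\sqrt A\to\infty$ with $A$ fixed, we have $r_0\to0$ and*
$$\frac{\Lambda(A,K)}{A}-1\sim\frac{\sqrt{\log\xi}}{6\sqrt\pi\,\xi}.$$

Since $r_0\to0$, the last case of part 2 applies to every region and every interior depot when $K$ is large enough. The optimum is attained asymptotically by a configuration that we call the *sunburst*. It has a uniform honeycomb around the depot, then a ring of radial rows of hubs, and then a single uniform pattern of rows over the rest of $R$.

### Related work

For a single uncapacitated tour, Xie and Ouyang [9] proposed staggered rows of hubs with elongated hexagonal cells, and Chen and Xie [2] recently proved that these are asymptotically optimal. Their theorem is the closest result to ours. It has no depot or capacity, and its optimal layout is spatially homogeneous. We need a version with truncated distances (Lemma 3), which we prove here. That proof shares its two ingredients with [2]: a count of Voronoi edges, going back to Fejes Tóth [4], and a bound on overlaps of disks, which is an instance of Hunter's inequality [6].

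When the stops are given, Haimovich and Rinnooy Kan [5] bound VRP below by the maximum of a radial term and a travelling salesman term, and above essentially by their sum. These are the bounds used in [1], and they do not match under (2). Daganzo [3] recognized the advantage of delivery districts elongated toward the depot. For random stops in the corresponding critical regime, Mathieu and Zhou [7] showed that tour partitioning is not asymptotically optimal. Nie and Zhou [8] obtained a better lower bound by charging length near the depot to the radial term and the remaining length to the local term. Our weight $b(x)$ below is a graded form of that idea. The additional step that makes our bound exact is Lemma 7, which deals with tours that stay near the depot.

### Notational conventions

We write $B_r$ for the disk of radius $r$ about the origin, $\Delta$ for the disk of area $A$ about the origin, and $N_r(X)$ for the $r$-neighborhood of $X$. The lengths of a minimum spanning tree and a shortest tour of $X$ are $\mathrm{MST}(X)$ and $\mathrm{TSP}(X)$. Dividing (1) by $\sqrt{\phi\psi}$ gives the objective

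$$F_\varepsilon(X)=\varepsilon\,\mathrm{VRP}(X)+\varepsilon^{-1}\mathrm{FW}(X,R).$$

## 2 Staggered rows

### 2.1 The cost of a staggered lattice

Let $n,m>0$ and suppose that $\tau:=m^2/(2n)$ is at most $\tau_0:=1/\sqrt3$. The *staggered lattice* $(n,m)$ has parallel rows $1/m$ apart and hubs $\ell=m/n$ apart on each row, with consecutive rows offset by $\ell/2$. It has $n$ hubs and row length $m$ per unit area. Its Voronoi cell $H$ has two sides at distance $h_1$ from the hub, four sides at distance $h_0\ge h_1$, and all vertices at distance $z$, where

$$h_1=\frac\tau m,\qquad h_0=\frac{\sqrt{1+\tau^2}}{2m},\qquad z=\frac{1+\tau^2}{2m}.$$

The case $\tau=\tau_0$ is the regular honeycomb.

A side at distance $h$ contributes $\frac13\big(hz\sqrt{z^2-h^2}+h^3\operatorname{arcosh}(z/h)\big)$ to $\iint_H\|x\|\,dA$. The mean distance to the nearest hub is therefore $g(n,m)=G(\tau)/m$, where

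$$G(\tau)=\frac16\left[1+\tau^2-2\tau^2\log\tau+\frac{(1+\tau^2)^{3/2}\operatorname{arsinh}\tau}{2\tau}\right].$$

For $\tau>\tau_0$ we put $G(\tau)=G(\tau_0)\sqrt{\tau/\tau_0}$, so that $g(n,m)$ is the cost of a honeycomb of density $n$ and does not depend on $m$. Define $P=\tau G'$ and $Q=G-2P$. The marginal values of a hub and of a unit of length are

$$a=-\frac{\partial g}{\partial n}=\frac{P(\tau)}{nm}=\frac{2\tau P(\tau)}{m^3},\qquad b=-\frac{\partial g}{\partial m}=\frac{Q(\tau)}{m^2},$$

and we set $\lambda=g(n,m)+an+bm$.

**Lemma 2.** *On $(0,\tau_0]$, the function $Q$ decreases strictly from $1/4$ to $0$, and $P(\tau)/\sqrt\tau$ is positive and increasing. The function $g$ is convex and continuously differentiable on $(0,\infty)^2$, and its Hessian is positive definite where $\tau<\tau_0$.*

*Proof.* See Section A of the Supplement. □

In particular, the numbers $a,b,\lambda$ of any staggered lattice satisfy

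$$g(n',m')+an'+bm'\ge\lambda\qquad\text{for all }n',m'>0. \tag{3}$$

### 2.2 A local lower bound

**Lemma 3.** *Every staggered lattice has $\lambda\le z$. For every finite $X\subset\mathbb R^2$, the function $U(r)=\mathrm{Area}(N_r(X))$ satisfies*

$$\int_0^zU(r)\,dr\le(z-\lambda)U(z)+a|X|+b\,\mathrm{MST}(X)+\pi z^3/3.$$

*Proof.* See Section B of the Supplement. □

Only radii up to $z$ occur in Lemma 3. This gives us a second way to account for a tour: we may ignore its hubs and charge $z^2$ per unit of its length.

**Lemma 4.** *Fix a staggered lattice and an open square $S$ that does not contain the origin. Suppose that $X$ is served by closed polygonal tours through the origin, divided arbitrarily into two classes. Let $L'$ and $L''$ be the lengths of the two classes inside $S$, and let $X'$ be the set of hubs in $S$ served by the first class. Then*

$$\varepsilon^{-1}\mathrm{FW}(X,S)+a\varepsilon^2|X'|+b\varepsilon L'+z^2\varepsilon L''\ge\lambda\,\mathrm{Area}(S)-\mathcal O(\varepsilon),$$

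*where the implied constant depends only on $S$ and the lattice.*

*Proof.* Let $p$ be the perimeter of $S$. Every maximal piece of a tour inside $S$ begins and ends on $\partial S$. The pieces of the first class, together with $\partial S$, form a connected multigraph whose odd vertices lie on $\partial S$. Pairing consecutive odd vertices along $\partial S$ and shortcutting an Euler tour gives $\mathrm{MST}(X')\le L'+2p$.

Let $\Gamma$ be the union of $\partial S$ and the pieces of the second class. Since $\Gamma$ is connected, adding its segments one at a time as in [1, Claim 26] gives

$$\mathrm{Area}(N_{\varepsilon r}(\Gamma))\le2\varepsilon r(L''+p)+\pi\varepsilon^2r^2.$$

A point of $S$ within distance $\varepsilon r$ of $X$ is within that distance of $X'$ or of $\Gamma$. Hence

$$\begin{aligned}\varepsilon^{-1}\mathrm{FW}(X,S)&\ge\int_0^z\mathrm{Area}\{x\in S:d(x,X)>\varepsilon r\}\,dr\\&\ge z\,\mathrm{Area}(S)-\int_0^z\mathrm{Area}(N_{\varepsilon r}(X'))\,dr-z^2\varepsilon L''-\mathcal O(\varepsilon).\end{aligned}$$

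Now apply Lemma 3 to $X'/\varepsilon$ and use $\mathrm{Area}(N_{\varepsilon z}(X'))\le\mathrm{Area}(S)+\mathcal O(\varepsilon)$. □

## 3 The continuum problem: the "sunburst"

Suppose that hubs have density $n(x)/\varepsilon^2$ and routes have density $m(x)/\varepsilon$. We then need $M/\varepsilon$ vehicles, where $M=K^{-1}\iint n\,dA$. If each vehicle crosses the circle of radius $r$ twice, the average of $m$ on that circle is at least $M/(\pi r)$. This motivates the definition

$$\Lambda(A,K)=\min_{n,m}\iint_\Delta\big[m+g(n,m)\big]\,dA\quad\text{s.t.}\quad m(x)\ge\frac1{\pi K\|x\|}\iint_\Delta n\,dA, \tag{4}$$

where $n$ and $m$ range over positive integrable functions.

### 3.1 Solution of (4)

Fix $t\in(0,1/5]$ and $r_0>0$, and put

$$m_*=\sqrt{Q(t)},\qquad n_*=\frac{m_*^2}{2t},\qquad y_1=\left(\frac{tP(t)}{\tau_0P(\tau_0)}\right)^{1/3}.$$

For $x\in\mathbb R^2$, let $y=\|x\|/r_0$ and let $\bar y$ be the point of $[y_1,1]$ nearest to $y$. The sunburst uses at $x$ the staggered lattice determined by

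$$m=\frac{m_*}{\bar y},\qquad \tau P(\tau)=\frac{tP(t)}{\bar y^3},\qquad n=\frac{m^2}{2\tau}.$$

Its route density is $\bar m=m_*/\min\{y,1\}$. This exceeds $m$ only in the core $y<y_1$, where $\tau=\tau_0$. Thus $g(n,\bar m)=g(n,m)$ and $b\bar m=bm$ everywhere.

The hub price $a=2tP(t)/Q(t)^{3/2}$ is the same at all points. The quantities $n$ and $\lambda$, together with

$$b=\bar y^2\,\frac{Q(\tau)}{Q(t)}\qquad\text{and}\qquad z=\frac{(1+\tau^2)\bar y}{2m_*},$$

are continuous radial functions that are constant outside $B_{r_0}$. We will use $P(\tau_0)=0.20266\ldots$ and the following rounded values, in which $\nu=y_1P(\tau_0)/P(t)$ is the value of $n/n_*$ in the core.

| $t$ | $P(t)$ | $Q(t)$ | $y_1$ | $\nu$ |
|---|---|---|---|---|
| $1/5$ | 0.051912 | 0.17877 | 0.4460 | 1.741 |
| $4/25$ | 0.037008 | 0.19874 | 0.3699 | 2.026 |

**Lemma 5.** *The functions $b$ and $z$ are nondecreasing in $y$, and $n$ is nonincreasing. We have $0\le b\le y^2$ for $y\le1$, and $b=1$ for $y\ge1$. Moreover,*

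$$\int_0^1z^2\,dy\le1. \tag{5}$$

*Proof.* The shape $\tau$ is nonincreasing in $y$, and $b=0$ in the core, so the claims about $b$ follow from Lemma 2. Up to constant factors,

$$n=(P/\sqrt\tau)^{2/3},\qquad z=\frac{1+\tau^2}{\sqrt\tau}\,(P/\sqrt\tau)^{-1/3}.$$

On $(0,\tau_0]$ the first expression increases and both factors of the second decrease. Finally, $1+\tau^2\le4/3$ gives

$$\int_0^1z^2\,dy\le\frac{4(1+2y_1^3)}{27\,Q(t)}.$$

The right-hand side increases with $t$ and is less than $0.98$ at $t=1/5$. □

We choose $t$ and $r_0$ so that

$$aK=2\int_0^{r_0}(1-b)\,dr\qquad\text{and}\qquad\iint_\Delta n\,dA=MK,\quad\text{where }M:=\pi r_0m_*. \tag{6}$$

To solve these equations, define

$$\beta=\int_0^1(1-b)\,dy\in[2/3,1],\qquad \gamma=\int_0^12y\left(\frac n{n_*}-1\right)dy\in[0,\nu-1].$$

Both are continuous functions of $t$ alone. Provided that $B_{r_0}\subset\Delta$, the equations (6) are equivalent to

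$$\frac A{\pi r_0^2}=Y:=\frac{2\beta Q}P-\gamma,\qquad\frac{K^2}A=\frac{\beta^2Q^3}{\pi t^2P^2Y}, \tag{7}$$

with $P$ and $Q$ evaluated at $t$.

**Theorem 6.** *If $K\ge\sqrt{3A}$, then (7) has a unique solution with $t\in(0,1/5]$. The disk $B_{r_0}$ lies in the interior of $\Delta$, the pair $(n,\bar m)$ solves (4), and $\Lambda(A,K)=\iint_\Delta\lambda\,dA$. If $K\ge3\sqrt A$, then $r_0<0.23\sqrt A$.*

*Proof.* The bounds on $\beta$ and $\gamma$ give

$$Y\ge1+\frac{\frac43Q-y_1P(\tau_0)}P.$$

The right-hand side decreases on $(0,1/5]$. It exceeds $3.8$ at $t=1/5$ and $6.1$ at $t=4/25$. So $B_{r_0}$ lies in the interior of $\Delta$, and $r_0<0.23\sqrt A$ when $t\le4/25$.

The expression for $K^2/A$ in (7) is at least $\beta Q^2/(2\pi t^2P)$, which tends to infinity as $t\to0$. At the two tabulated values of $t$ it increases with $\beta$ and $\gamma$ over their ranges. Substituting $\beta=1$ and $\gamma=\nu-1$ bounds it by $2.8$ at $t=1/5$ and by $7.4$ at $t=4/25$. The intermediate value theorem therefore gives a solution, with $t\le4/25$ if $K^2\ge9A$.

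Let $(n',m')$ be feasible for (4). By (3),

$$m'+g(n',m')\ge\lambda-an'+(1-b)m'.$$

The constraint in (4) and the first equation of (6) give $\iint_\Delta(1-b)m'\ge a\iint_\Delta n'$. The objective is thus at least $\iint_\Delta\lambda$. By (6), the pair $(n,\bar m)$ is feasible and gives equality throughout.

Since the Hessian of $g$ at $(n_*,m_*)$ is positive definite, equality forces $(n',m')=(n_*,m_*)$ almost everywhere outside $B_{r_0}$. The sunbursts of two solutions of (7) therefore agree near $\partial\Delta$, and so have the same $t$. □

This defines $r_0(A,K)$. Since $G>1/4$, we have $m+g>m+1/(4m)\ge1$, and hence $\Lambda>A$.

### 3.2 The case of large $K$

*Proof of Theorem 1, part 3.* By continuity of (7), $\xi\to\infty$ forces $t\to0$. With $L=\log(1/t)$, the formula for $G$ gives

$$P\sim\tfrac23t^2L,\qquad G-\tfrac14\sim P/2,\qquad Q\to\tfrac14.$$

For fixed $y\in(0,1]$ we have $\tau\to0$, so $b\to y^2$, $\bar m\to1/(2y)$ and $g\to y/2$. Thus $\beta\to2/3$. Also $\gamma\le\nu=o(1/P)$. Now (7) gives

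$$\pi r_0^2\sim3PA\to0,\qquad\xi^2\sim\frac1{48\pi t^2P}\sim\frac L{72\pi P^2}.$$

It follows that $L\sim\frac12\log\xi$ and $P\sim\sqrt{\log\xi}/(12\sqrt\pi\,\xi)$.

Outside $B_{r_0}$ the integrand of (4) equals

$$\frac{Q+G}{\sqrt Q}=2\sqrt{G+P^2/Q}=1+P+o(P).$$

By dominated convergence, the excess over this value inside $B_{r_0}$ is asymptotic to

$$\pi r_0^2\int_0^12y\left(\frac1{2y}+\frac y2-1\right)dy=\frac{\pi r_0^2}3\sim PA.$$

Hence $\Lambda-A\sim2PA$. □

### 3.3 Summary table

| Zone | Hub pattern | Route density $\bar m$ | Length price $b$ |
|---|---|---|---|
| $r\le y_1r_0$ | Uniform regular honeycomb | $M/(\pi r)$ | $0$ |
| $y_1r_0<r<r_0$ | Radial staggered rows | $M/(\pi r)$ | Increasing from $0$ to $1$ |
| $r\ge r_0$ | Uniform staggered rows | $m_*$ | $1$ |

## 4 Lower bounds

By (6), a tour that reaches $\partial B_{r_0}$ is long enough to pay for a full load at the price $a$, in addition to $b$ per unit of length. A tour that stays closer to the depot may not be. The next lemma shows that such a tour can pay the alternative charge of Lemma 4.

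**Lemma 7.** *Every closed polygonal curve $T$ through the origin satisfies at least one of*

$$\int_T(1-b)\,ds\ge aK,\qquad\int_T(1-z^2)\,ds\ge0.$$

*Proof.* Regard $b$ and $z$ as functions of the radius, and let $r$ be the greatest radius reached by $T$. The curve crosses every smaller circle at least twice. If $r\ge r_0$, the first inequality follows from (6). If $z(r)\le1$, the second follows from the monotonicity of $z$.

In the remaining case, put

$$c=\frac{z(r)^2-1}{1-b(r)}>0,\qquad f=c(1-b)+(1-z^2).$$

By Lemma 5, the function $f$ is nonincreasing, and it vanishes at $r$. Using (5) and (6),

$$\int_Tf\,ds\ge2\int_0^rf\ge2\int_0^{r_0}f=c\,aK+2\int_0^{r_0}(1-z^2)\ge c\,aK.$$

This is impossible if both inequalities fail. □

*Proof of Theorem 1, part 1.* It suffices to consider solutions along a sequence $\varepsilon\to0$ with $F_\varepsilon(X)\le C$. Put a tour in the first class if it satisfies the first inequality of Lemma 7, and in the second class otherwise. Let $\mathcal T'$ and $\mathcal T''$ be the two classes, and let $k'$ be the number of hubs served by $\mathcal T'$. Each tour serves at most $\kappa$ hubs, so

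$$a\varepsilon^2k'\le\frac{\kappa\varepsilon}K\,\varepsilon\int_{\mathcal T'}(1-b)\,ds.$$

Combining this with (2) and Lemma 7 gives

$$F_\varepsilon(X)\ge\varepsilon^{-1}\mathrm{FW}(X,R)+a\varepsilon^2k'+\varepsilon\int_{\mathcal T'}b\,ds+\varepsilon\int_{\mathcal T''}z^2\,ds-o(1). \tag{8}$$

Take a square grid of mesh $\delta$ with a vertex at the origin. Apply Lemma 4 in each open grid square $S\subset R$, using the lattice of the sunburst at its center $x_S$. The total route length is at most $C/\varepsilon$. Replacing $b$ and $z^2$ by their values at the centers therefore changes (8) by at most $C\eta(\delta)$, where $\eta$ is a common modulus of continuity. Contributions from outside these squares are nonnegative, so

$$\liminf F_\varepsilon(X)\ge\sum_S\lambda(x_S)\,\mathrm{Area}(S)-C\eta(\delta).$$

As $\delta\to0$, the right-hand side tends to $\iint_R\lambda\,dA$.

Let $\lambda_*$ be the value of $\lambda$ outside $B_{r_0}$. Taking $(n',m')=(n_*,m_*)$ in (3) gives $\lambda\le\lambda_*-(1-b)m_*$, so $\lambda<\lambda_*$ in the interior of $B_{r_0}$. By Theorem 6,

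$$\iint_R\lambda\,dA=\Lambda(A,K)+\iint_{B_{r_0}\setminus R}(\lambda_*-\lambda)\,dA.$$

The last term is nonnegative, and it is positive if $r_0>\rho$. □

## 5 Upper bounds

The vehicles leave $B_{r_0}$ evenly spaced in angle. We must lead them to equal shares of $R$ without crowding them together again.

**Lemma 8.** *In each case of Theorem 1, part 2, we have $B_{r_0}\subset R$, and there is a continuous map $\Phi(r,\omega)=(r\cos\theta,r\sin\theta)$, with $\theta=\theta(r,\omega)$, such that:*

1. *$\theta$ is strictly increasing in $\omega$, $\theta-\omega$ is $2\pi$-periodic in $\omega$, and $\theta=\omega$ for $r\le r_0$;*
2. *$\Phi$ has Lipschitz first derivatives on each of the ranges $0\le r\le\rho/2$, $\rho/2\le r\le\rho$ and $\rho\le r\le2D$;*
3. *every $\omega$-interval of length $2\pi/N$ is mapped to a sector that meets $R$ in area $A/N$;*
4. *the width $w:=|\det(\Phi_r,\Phi_\omega)|/\|\Phi_r\|$ is at least $r_0$ for $r\ge r_0$.*

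*Proof.* See Section C of the Supplement. □

*Proof of Theorem 1, part 2.* Fix $\eta>0$. We take a large integer $N$ and then let $\varepsilon\to0$. Terms $o(\cdot)$ below refer to $N\to\infty$.

*Cells.* Divide the range of $\omega$ into $N$ equal intervals, and the range of $r$ into intervals of length $\delta=\rho/(2\lceil N^{2/3}\rceil)$. Thus $\delta^2\ll1/N\ll\delta$. Keep the images under $\Phi$ that meet $R$. In each sector these form a chain of $\mathcal O(1/\delta)$ cells starting at the depot, and their part outside $R$ has area $\mathcal O(\delta/N)$.

By Taylor's theorem, each cell lies in a rectangle parallel to $\Phi_r$ with

$$\text{length }\ \|\Phi_r\|\delta+\mathcal O(1/N),\qquad\text{width }\ 2\pi w/N+o(1/N).$$

All functions are evaluated at the center of the cell, and the errors are uniform. Any two points on the facing short sides of consecutive rectangles are $\mathcal O(1/N)$ apart.

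*Hubs.* In each rectangle take the local staggered lattice, scaled by $\varepsilon$, with rows parallel to the long side. Keep an even number $p$ of rows, all with the same number of hubs, so that the hexagons cover the rectangle and extend only $\mathcal O(\varepsilon)$ beyond it. Summing over the rectangles gives

$$\limsup_{\varepsilon\to0}\varepsilon^{-1}\mathrm{FW}(X,R)\le\iint_Rg(n,m)\,dA+o(1).$$

By Lemma 8 and (6), the integral of $n$ over the part of any sector in $R$ is $MK/N$. For small $\varepsilon$, each chain of rectangles therefore holds $(MK+o(1))/(N\varepsilon^2)$ hubs.

*Loads.* Give each chain $V=\lceil(1+\eta)M/(N\varepsilon)\rceil$ vehicles. Process its rectangles in order, grouping the rows of each into $p/2$ pairs. Every vehicle receives $\lfloor p/(2V)\rfloor$ or $\lceil p/(2V)\rceil$ pairs, and the larger number goes to the vehicles that are least loaded so far.

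By induction, two loads never differ by more than the largest number of hubs in a pair of rows, which is $\mathcal O(\delta/\varepsilon)$. Every load is thus at most

$$\frac1\varepsilon\left(\frac K{1+\eta}+o(1)\right).$$

This is less than $\kappa$ when $N$ is large and $\varepsilon$ is small.

*Routes.* Each vehicle travels to the end of its chain and back. In a rectangle where it has $j\ge1$ pairs, it traverses $2j-1$ rows in alternating directions on the way out, and the last row on the way back. If it has no pair, it crosses the rectangle twice without stopping.

A rectangle is therefore traversed $\max\{p,2V\}$ times, and each traversal needs a connection of length $\mathcal O(1/N)=o(\delta)$. We have

$$\lim_{\varepsilon\to0}\varepsilon\max\{p,2V\}\le(1+\eta)\frac{2\pi}N\big(\max\{mw,\,M/\pi\}+o(1)\big).$$

Recall that $M/\pi=r_0m_*$. Inside $B_{r_0}$ we have $w=r$, and outside we have $m=m_*$ and $w\ge r_0$. In both cases $\max\{mw,M/\pi\}=\bar mw$. Since $w\|\Phi_r\|$ is the Jacobian of $\Phi$, summing over the cells gives

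$$\limsup_{\varepsilon\to0}\varepsilon\,\mathrm{VRP}(X)\le(1+\eta)\iint_R\bar m\,dA+o(1).$$

Let $N\to\infty$ and then $\eta\to0$. The resulting bound on $F_\varepsilon$ is $\iint_R[\bar m+g]\,dA$. This equals $\Lambda(A,K)$, because $R$ and $\Delta$ have the same area, both contain $B_{r_0}$, and the integrand is constant outside $B_{r_0}$. Part 1 supplies the matching lower bound. □

## 6 Comparison with the additive estimate

Up to rounding, the upper bound of [5] replaces $\mathrm{VRP}(X)$ by

$$\frac2\kappa\sum_{x\in X}\|x\|+\mathrm{TSP}(X). \tag{9}$$

When the hubs are chosen freely, this overstates the cost of limited capacity by an unbounded factor as $K\to\infty$.

**Corollary 9.** *Let $\widetilde F_\varepsilon$ be $F_\varepsilon$ with (9) in place of VRP. There is a constant $c>0$, depending on $R$ and the depot, such that under (2) and for all large $K$,*

$$\liminf_{\varepsilon\to0}\,\inf_X\widetilde F_\varepsilon(X)\ge A+cK^{-2/3}.$$

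*Proof.* A staggered lattice with $b=1$ and shape $t$ has $a=2tP/Q^{3/2}$ and

$$\lambda=\frac{Q+G+P}{\sqrt Q}\ge1+2P.$$

Every small $a>0$ arises in this way. For small $t$ we have $t^2\le P$ and $a\le17P^{3/2}$, so $\lambda\ge1+2(a/17)^{2/3}$.

Adding the origin to the tour changes a bounded $\widetilde F_\varepsilon$ by $\mathcal O(\varepsilon)$. Use the grid of Section 4, omitting the four squares at the origin. In each square $S$ apply Lemma 4 with an empty second class, $b=1$, and $a=\inf_S\|x\|/K$. For small $\varepsilon$, the radial term of $\widetilde F_\varepsilon$ charges each hub in $S$ at least $a\varepsilon^2$. Summing and letting $\delta\to0$ gives the lower bound

$$A+2(17K)^{-2/3}\iint_R\|x\|^{2/3}\,dA.\qquad\square$$

## 7 Conclusions

In the upper part of the critical regime, the depot affects an optimal network only within the distance $r_0$ at which outgoing routes are more crowded than the rows that would be built anyway. Farther out, all travel also serves hubs. This is why the shape of the region and the position of the depot disappear from the leading-order cost.

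Two questions remain open. First, we have not solved the range $K<\sqrt{3A}$. When (5) fails, our argument no longer excludes tours that stay near the depot, and we expect several concentric fleets to appear for small $K$. Second, for a general region there is a gap between the necessary condition $r_0\le\rho$ and the sufficient condition $r_0\le\rho A/(50D^2)$. The example of the square shows that the latter is conservative.

## References

[1] J. G. Carlsson and F. Jia. Euclidean hub-and-spoke networks. *Operations Research*, 61(6), 2013.

[2] X. Chen and W. Xie. Asymptotic optimality of hexagonal layouts in Euclidean location-routing. arXiv:2611.38388, 2026.

[3] C. F. Daganzo. The distance traveled to visit $N$ points with a maximum of $C$ stops per vehicle: an analytic model and an application. *Transportation Science*, 18(4):331–350, 1984.

[4] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

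[5] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4):527–542, 1985.

[6] D. Hunter. An upper bound for the probability of a union. *Journal of Applied Probability*, 13(3):597–603, 1976.

[7] C. Mathieu and H. Zhou. Probabilistic analysis of Euclidean capacitated vehicle routing. In *Proceedings of ISAAC*, 2021.

[8] Z. Nie and H. Zhou. Euclidean capacitated vehicle routing in the random setting: a 1.55-approximation algorithm. In *Proceedings of ESA*, 2024.

[9] W. Xie and Y. Ouyang. Optimal layout of transshipment facilities on an infinite homogeneous plane. arXiv:1401.2415, 2014.

# Supplement

## A Proof of Lemma 2

Write $u=\sqrt{1+\tau^2}$. Differentiating $G$ gives, for $\tau\le\tau_0$,

$$Q=\tau^2\log\tau+\frac{(1-\tau^2)\,u\operatorname{arsinh}\tau}{4\tau}.$$

Thus $Q(0+)=1/4$, and $Q(\tau_0)=0$ because $\operatorname{arsinh}\tau_0=-\log\tau_0$. Using $\operatorname{arsinh}\tau\ge\tau/u$ and $2\log\tau\le-\log3$, we find

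$$Q'=2\tau\log\tau+\tau+\frac14\left[\frac1\tau-\tau-\frac{(1+\tau^2+2\tau^4)\operatorname{arsinh}\tau}{\tau^2u}\right]\le\tau\left(2\log\tau+\frac34\right)<0.$$

Put $T=-\tau Q'>0$. The relation $Q=G-2P$ gives $\tau P'=(P+T)/2$, so $P/\sqrt\tau$ is increasing. It tends to $0$ as $\tau\to0$, and is therefore positive.

For $\tau<\tau_0$,

$$m\begin{pmatrix}n^2g_{nn}&nm\,g_{nm}\\nm\,g_{nm}&m^2g_{mm}\end{pmatrix}=\begin{pmatrix}(3P+T)/2&-T\\-T&2(Q+T)\end{pmatrix}.$$

This matrix has positive diagonal and determinant $(3P+T)(Q+T)-T^2>0$. For $\tau>\tau_0$, the function $g$ is a positive multiple of $n^{-1/2}$. Since $Q(\tau_0)=0$, the first derivatives match along the parabola $\tau=\tau_0$. A line meets this parabola at most twice, so $g$ is convex along every line. □

## B Proof of Lemma 3

Let $k=|X|\ge1$; the empty set is trivial. Let $o_r(h)$ be the area common to two disks of radius $r$ whose centers are $2h$ apart. Then $o_r'(h)=-4\sqrt{(r^2-h^2)_+}$, so $o_r$ is convex and nonincreasing. Since all vertices of $H$ are at distance $z$,

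$$\mathrm{Area}(H\cap B_r)=\pi r^2-o_r(h_1)-2o_r(h_0)\qquad(0\le r\le z). \tag{10}$$

Let $\mathcal D$ be the set of pairs of hubs whose Voronoi cells share an edge of positive length, and let $h_e$ be half the distance between the hubs of a pair $e$. The graph $\mathcal D$ is planar and contains a minimum spanning tree $\mathcal M$, so $|\mathcal D\setminus\mathcal M|\le2(k-1)$. A point covered by $j\ge1$ disks lies in at most $j-1$ of the overlaps indexed by $\mathcal M$. This gives Hunter's bound

$$U(r)\le k\pi r^2-\sum_{e\in\mathcal M}o_r(h_e). \tag{11}$$

**Claim 10.** *The function $U(r)+\sum_{e\in\mathcal D}o_r(h_e)$ is convex in $r^2$.*

*Proof.* Integrate in polar coordinates in each Voronoi cell. The derivative of $U$ with respect to $r^2$ is $\pi k-\sum_e\alpha_e(r)$, where $\alpha_e(r)$ is the angle subtended at either hub of $e$ by the part of their Voronoi edge within distance $r$.

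The derivative of $o_r(h_e)$ with respect to $r^2$ is the angle subtended by the part of the entire bisector within distance $r$. Its excess over $\alpha_e(r)$ is the angle subtended by the part of the bisector that is within distance $r$ and off the Voronoi edge. This is nondecreasing in $r$. □

**Claim 11.** *There are bounded, piecewise continuous functions $\mu_r,b_r\ge0$ of $r\in(0,z)$, independent of $X$, such that*

$$U(r)\le\mu_rU(z)+(k-1)\big[\mathrm{Area}(H\cap B_r)-\mu_r\mathrm{Area}(H)-b_r\ell\big]+b_r\mathrm{MST}(X)+\pi r^2.$$

*Proof.* For $r\le h_0$, take $\mu_r=0$ and $b_r=-o_r'(h_1)/2$. The claim follows from (10) and (11) on bounding $o_r$ below by its tangent at $h_1=\ell/2$.

For $h_0<r<z$, define

$$\mu=\sqrt{\frac{r^2-h_0^2}{z^2-h_0^2}}\in(0,1),\qquad s^2=h_0^2-\mu(z^2-h_0^2).$$

Then $0<s<h_0$, because $z^2\le\frac43h_0^2$, and $r^2=\mu z^2+(1-\mu)s^2$. Put $E=\mu o_z-o_r$. Claim 10, followed by (11) at radius $s$, gives

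$$U(r)\le\mu U(z)+(1-\mu)k\pi s^2+\sum_{e\in\mathcal M}E(h_e)+\sum_{e\in\mathcal D\setminus\mathcal M}\big[E+(1-\mu)o_s\big](h_e). \tag{12}$$

The identity $r^2-h^2-\mu^2(z^2-h^2)=(1-\mu^2)(h_0^2-h^2)$ shows that $E$ is nondecreasing up to $h_0$ and nonincreasing afterward. In particular $E(h_0)\ge E(z)=0$.

On $[0,s]$, the derivative of $E+(1-\mu)o_s$ is

$$4\left[\sqrt{r^2-h^2}-\mu\sqrt{z^2-h^2}-(1-\mu)\sqrt{s^2-h^2}\right],$$

which is nonnegative by concavity of the square root. Beyond $s$ the term $o_s$ vanishes. Hence the last sum in (12) is at most $2(k-1)E(h_0)$.

On $[0,r)$ we have

$$E''=-4h\left[(r^2-h^2)^{-1/2}-\mu(z^2-h^2)^{-1/2}\right]\le0.$$

Since $E'(h_1)\ge0$ and $E$ is nonincreasing beyond $h_0$, the tangent at $h_1$ lies above $E$ on all of $[0,\infty)$. With $b_r=E'(h_1)/2$, the first sum in (12) is therefore at most $(k-1)[E(h_1)-b_r\ell]+b_r\mathrm{MST}(X)$.

Finally, (10) at radii $r$ and $z$ gives

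$$(1-\mu)\pi s^2+E(h_1)+2E(h_0)=\mathrm{Area}(H\cap B_r)-\mu\,\mathrm{Area}(H).$$

The claim follows with $\mu_r=\mu$. □

Now integrate Claim 11 over $(0,z)$, noting that $\mathrm{Area}(H)=1/n$ and $\int_0^z\mathrm{Area}(H\cap B_r)\,dr=(z-g(n,m))/n$. We obtain constants $\bar\mu,\bar b\ge0$ and $\bar a$ such that

$$\int_0^zU(r)\,dr\le\bar\mu\,U(z)+\bar a(k-1)+\bar b\,\mathrm{MST}(X)+\pi z^3/3 \tag{13}$$

and $g(n,m)+\bar an+\bar bm=z-\bar\mu$.

To identify these constants, apply (13) to the points of another staggered lattice $(n',m')$ in a large square, and divide by the area. In the limit the left-hand side is at least $z-g(n',m')$, and the right-hand side is at most $\bar\mu+\bar an'+\bar bm'$. Thus

$$g(n',m')+\bar an'+\bar bm'\ge z-\bar\mu.$$

Since $\bar b\ge0$, this also holds when $m'^2/(2n')>\tau_0$. It therefore describes a supporting plane of the differentiable function $g$ at $(n,m)$. Hence $\bar a=a>0$, $\bar b=b$ and $z-\lambda=\bar\mu\ge0$, and (13) proves the lemma. □

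## C Proof of Lemma 8

For a centered disk take $\theta=\omega$, so that $w=r$, and use Theorem 6.

In general, let $\varrho(\theta)\in[\rho,D]$ be the radial function of $R$, which is Lipschitz. Let $\chi(r)$ equal $0$ on $[0,\rho/2]$, equal $1$ on $[\rho,\infty)$, and be linear in between. Put

$$c=2\int_0^\rho(1-\chi)\,r\,dr=\frac{7\rho^2}{12}.$$

Let $\Theta$ solve

$$\Theta'(\omega)=\frac{A/\pi-c}{\varrho(\Theta)^2-c}.$$

Since $\int_0^{2\pi}\varrho^2\,d\theta=2A$, we have $\Theta(\omega+2\pi)=\Theta(\omega)+2\pi$. As $\Theta$ is increasing, a shift of its argument ensures that $|\Theta-\omega|\le\pi$. Define

$$\theta(r,\omega)=\omega+\chi(r)\big(\Theta(\omega)-\omega\big).$$

In both remaining cases $r_0\le\rho/2$, so $B_{r_0}\subset R$ and properties 1 and 2 hold. Property 3 holds because the area of $R$ per unit of $\omega$ is

$$\int_0^{\varrho(\Theta)}(1-\chi+\chi\Theta')\,r\,dr=\frac c2+\frac{\Theta'}2\big(\varrho(\Theta)^2-c\big)=\frac A{2\pi}.$$

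It remains to bound $w=r\theta_\omega/\sqrt{1+r^2\theta_r^2}$. For $r\le\rho/2$ we have $w=r$. For $r\ge\rho/2$ we have $|\theta_r|\le2\pi/\rho$. Also $\theta_\omega\ge5A/(12\pi D^2)$, because $\pi\rho^2\le A\le\pi D^2$. Therefore

$$w\ge\frac{5A}{12\pi D^2}\cdot\frac\rho{2\sqrt{1+\pi^2}}>\frac{\rho A}{50D^2},$$

which settles the third case.

For a centered square, scale so that $A=1$. Then $\rho=1/2$, $D^2=1/2$, $c=7/48$ and $\Theta'>0.48$. Taking $\Theta(0)=0$ gives

$$\Theta-\omega=\frac{\Theta/\pi-\frac14\tan\Theta}{1/\pi-c}\qquad(0\le\Theta\le\pi/4).$$

This is nonnegative, and its maximum, attained where $\sec^2\Theta=4/\pi$, is less than $0.14$. By symmetry, $r|\theta_r|\le0.28$ everywhere. For $r\ge1/4$ we also have $r\theta_\omega\ge r(1-0.52\chi)\ge0.24$. Hence

$$w\ge\frac{0.24}{\sqrt{1+0.28^2}}>0.23,$$

and this exceeds $r_0$ by Theorem 6. □
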